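\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newcommand{\QC}{\mathcal{Q}_C}
\newcommand{\N}{\mathcal{N}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\at}[1]{\langle #1\rangle}
\newcommand{\Search}{\mathbf{Search}}

\begin{document}

\title{Manipulating Egalitarian and Other Optimal Stable Matchings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the stable marriage game with strict and complete lists when the mechanism chooses a stable matching of minimum total cost, each person's cost being nondecreasing in the rank of his or her partner. This covers the egalitarian, rank-maximal and generous mechanisms, with ties broken lexicographically or in favour of one side. For every fixed $k$, we list in polynomial time all combinations of partners that $k$ persons of the same side can obtain by permuting their lists. In particular, Nash equilibria can be recognized in polynomial time. For the egalitarian mechanism, both restrictions on the coalition matter: manipulation is NP-hard for one man and one woman, and W[1]-hard in $k$ for $k$ women.

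We then consider the stable Nash equilibria of Gupta, Iwama and Miyazaki, in which a manipulation counts only if its outcome is stable for the true lists. They can be recognized in polynomial time under the Gale-Shapley algorithm. We prove that recognizing them is coNP-hard for every deterministic stable mechanism that never returns a matching whose distribution of ranks is dominated by that of another stable matching.
\end{abstract}

\section{Introduction}

In the \emph{stable marriage problem} of Gale and Shapley \cite{GS62}, each of $n$ men and $n$ women ranks the members of the other side. A matching is stable if no man and woman would both rather be with each other. An instance may have many stable matchings, and a mechanism has to choose one. However it chooses, someone can sometimes profit by submitting a false list \cite{Roth82}. The computational question is whether such a list can be found.

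For the men-proposing Gale-Shapley algorithm (GS-M) with complete lists, this question is well understood. Teo, Sethuraman and Tan \cite{TST01} compute a woman's best list in polynomial time. Gupta, Iwama and Miyazaki \cite{GIM15} separate the stated lists $Q$ from the true lists $P$, and find all the partners that a woman can attain. They also argue that a manipulation is safe only if its outcome is stable for $P$. They call $Q$ a \emph{$P$-stable Nash equilibrium} if it admits no such manipulation, and test this in polynomial time.

GS-M, however, gives every woman her worst stable partner. The standard alternative is to optimize over all stable matchings. The \emph{egalitarian} mechanism minimizes the sum of the ranks that the $2n$ persons give to their partners \cite{ILG87}. The \emph{rank-maximal} mechanism maximizes the number of first choices, then of second choices, and so on. The \emph{generous} mechanism minimizes the number of last choices, then of next-to-last choices, and so on.

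Under these mechanisms a list has two roles. It helps to determine which matchings are stable, and it is a ballot in the choice among them. The instance in Figure~\ref{fig:example} has two stable matchings,
\[
\mu=\{(1,a),(2,b),(3,c),(4,d)\}\quad\text{and}\quad \nu=\{(1,b),(2,a),(3,c),(4,d)\},
\]
with rank sums $10$ and $11$. Under GS-M, woman $a$ receives one proposal and can do nothing. Under the egalitarian mechanism she moves man $1$ to the end of her list. The rank sum of $\mu$ becomes $12$, and she obtains her first choice. In general there are exponentially many stable matchings, and the set of them changes with the ballot.

\begin{figure}[ht]
\[
\begin{array}{|c|c||c|c|c|}
\hline
\text{Men} & P(M) & \text{Women} & P(W) & Q(W)\\
\hline
1 & a\ c\ b\ d & a & 2\ \underline{1}\ 3\ 4 & \underline{2}\ 3\ 4\ 1\\
2 & b\ a\ c\ d & b & 1\ \underline{2}\ 3\ 4 & \underline{1}\ 2\ 3\ 4\\
3 & c\ a\ b\ d & c & \underline{3}\ 1\ 2\ 4 & \underline{3}\ 1\ 2\ 4\\
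4 & d\ a\ b\ c & d & \underline{4}\ 1\ 2\ 3 & \underline{4}\ 1\ 2\ 3\\
\hline
\end{array}
\]
\caption{Woman $a$ manipulates the egalitarian mechanism. Partners are underlined.}
\label{fig:example}
\end{figure}

\paragraph{Our Contributions:}
Throughout, lists are strict and complete, and mechanisms are deterministic. We call a mechanism \emph{additive} if it returns the unique stable matching that minimizes a sum of individual costs, each nondecreasing in rank. GS-M is additive. So are the three mechanisms above, when ties are broken lexicographically or in favour of one side.

Our main result is an algorithm for every additive mechanism. Given a coalition of $k$ persons of the same side, it lists all combinations of partners that they can obtain, in time $n^{O(k^3)}$ (Theorem~\ref{thm:main} and Corollary~\ref{cor:nash}). This contrasts with voting. The egalitarian mechanism scores matchings much as the Borda rule scores candidates, and manipulating the Borda rule is NP-hard already for two voters \cite{BNW11,DKNW11}.

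The algorithm has two stages. We first show that each member's list may be assembled from a family of pieces whose size is polynomial for fixed $k$. There are still exponentially many ways to assemble them, and the choices of different members interact. The second stage uses the lattice of stable matchings to replace the condition that the target is optimal by nested local conditions. These are met by $k$ levels of path finding.

For the egalitarian mechanism, we show that neither restriction on the coalition can be dropped, under the usual complexity assumptions. Deciding whether one man and one woman can both gain is NP-hard (Theorem~\ref{thm:pair}). Deciding whether $k$ women can all gain is NP-hard, and W[1]-hard in $k$ (Theorem~\ref{thm:many}).

Requiring the outcome to be $P$-stable makes the problem hard even for one person. Call a mechanism \emph{rank-efficient} if no stable matching has a distribution of ranks that dominates that of its output. The egalitarian, rank-maximal and generous mechanisms are rank-efficient under any tie-breaking. For \emph{every} rank-efficient mechanism, deciding whether a given woman has a $P$-stable manipulation is NP-hard, and recognizing $P$-stable Nash equilibria is coNP-hard (Theorem~\ref{thm:stable}). Thus, unless $\mathrm{P}=\mathrm{NP}$, the theorem of \cite{GIM15} holds for no rank-efficient mechanism.

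\paragraph{Related Work:}
The closest work is that of Pini, Rossi, Venable and Walsh \cite{PRVW09}. They construct stable mechanisms that are NP-hard to manipulate, one of them based on the single transferable vote. They also consider a rule that compares only the men-optimal and women-optimal matchings by rank sum, and find it easy to manipulate. They ask for other natural mechanisms that are hard to manipulate. Our results show that no additive mechanism is hard for a single unrestricted manipulator, whereas every rank-efficient one is hard if the outcome must be $P$-stable. Like theirs, our hardness results concern the worst case.

For GS-M, Vaish and Garg \cite{VG17} show that a woman's optimal manipulation of the truthful strategy has a $P$-stable outcome. Kobayashi and Matsui \cite{KM10} characterize the matchings that a coalition of women can induce. Deng, Shen and Tang \cite{DST15} prove that making all members of a large coalition strictly better off is NP-complete. Hosseini, Umar and Vaish \cite{HUV22} give a polynomial time algorithm for a man and a woman who misreport for her benefit.

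Beyond GS-M, Bailey and Tovey \cite{BT21} study equilibrium outcomes when truncation is allowed and agents lie as little as possible. The papers \cite{BBHN20,BCK22} study changes to an instance that make a desired stable matching exist. Our manipulators must also get that matching selected.

For $k=1$, the greedy method of Bartholdi, Tovey and Trick \cite{BTT89} for voting rules can be adapted to our setting, so the difficulty in Theorem~\ref{thm:main} lies in $k\ge2$. Lemma~\ref{lem:least} is a version for coalitions of the uniqueness lemma of \cite{GIM15}. Lemma~\ref{lem:second} is the standard rotation argument \cite{GI89}, in the spirit of \cite{KM10}. The monotonicity of minimizers used in Lemma~\ref{lem:search} is due to Topkis \cite{Top78}. Our reductions use the idea of Irving and Leather \cite{IL86} of encoding precedence constraints by rotations.

\section{Preliminaries}

Let $M$ and $W$ be the sets of $n$ men and $n$ women, each with a fixed index order. A \emph{strategy} $Q$ gives each person $a$ a list $Q(a)$, which is a permutation of the other side. The \emph{rank} $r_Q(a,b)$ is the position of $b$ in $Q(a)$. Matchings are perfect, and $\mu[a]$ is the partner of $a$ in $\mu$. A man and a woman \emph{block} $\mu$ if they prefer each other to their partners, and $\mu$ is \emph{$Q$-stable} if no pair blocks it under $Q$. A \emph{mechanism} $f$ assigns a $Q$-stable matching $f(Q)$ to every $Q$.

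Write $\mu\le\nu$ if every man weakly prefers $\mu$ to $\nu$. We use the following standard facts \cite{GI89}. If $\mu$ and $\nu$ are $Q$-stable, there is a $Q$-stable matching $\mu\wedge\nu$ that gives every man the better, and every woman the worse, of their two partners. There is also a $Q$-stable matching $\mu\vee\nu$ that does the opposite. GS-M returns the least $Q$-stable matching, whatever the order of proposals, and this matching gives each woman her worst stable partner. Also, for arbitrary integer weights on the pairs, a stable matching of minimum weight can be found in polynomial time \cite{ILG87,VV89}.

A \emph{cost table} consists of integers $c(a,b,r)$, written in binary and nondecreasing in $r$. Put
\[
c_Q(\mu)=\sum_{a\in M\cup W}c\bigl(a,\mu[a],r_Q(a,\mu[a])\bigr).
\]
A $Q$-stable matching of minimum cost is \emph{$Q$-optimal}. For $Q$-stable $\mu$ and $\nu$, comparing person by person gives
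\begin{equation}\label{eq:modular}
c_Q(\mu\wedge\nu)+c_Q(\mu\vee\nu)=c_Q(\mu)+c_Q(\nu).
\end{equation}
A mechanism $f$ is \emph{additive} if, for a cost table computable in time polynomial in $n$, the matching $f(Q)$ is always the only $Q$-optimal one.

The costs $r$, $-(2n+1)^{n-r}$ and $(2n+1)^r$ give the egalitarian, rank-maximal and generous objectives. By \eqref{eq:modular}, the optimal matchings are closed under $\wedge$ and $\vee$. To select the one that is best for one side, multiply the table by $n^2$ and add $r$ for each member of that side. To break ties lexicographically, multiply by $2^{n^2}$ and add a distinct smaller power of two for each pair. GS-M has cost $r$ for men and $0$ for women.

Under a given strategy, $\mu$ \emph{dominates} $\nu$ if for every $t$ at least as many persons have a partner of rank at most $t$ in $\mu$ as in $\nu$, and strictly more do for some $t$. A mechanism is \emph{rank-efficient} if $f(Q)$ is never dominated under $Q$ by a $Q$-stable matching. Any mechanism that minimizes the sum of a common, strictly increasing function of the ranks is rank-efficient, however it breaks ties.

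For a coalition $C\subseteq M\cup W$, let $\QC$ be the set of strategies that agree with $Q$ outside $C$. Given a true strategy $P$, we call $Q'\in\QC$ a \emph{manipulation strategy} of $C$ at $Q$ if every $a\in C$ strictly prefers $f(Q')[a]$ to $f(Q)[a]$ in $P(a)$. It is \emph{$P$-stable} if $f(Q')$ is $P$-stable. The strategy $Q$ is a \emph{Nash equilibrium} if no single person has a manipulation strategy, and a \emph{$P$-stable Nash equilibrium} if no single person has a $P$-stable one. In \cite{GIM15} only women may deviate. Our results hold under that convention too.

\begin{description}
\item[Problem 1:] Given $P$, $Q$ and $C$, decide whether $C$ has a manipulation strategy at $Q$.
\item[Problem 2:] Given $P$ and $Q$, decide whether $Q$ is a $P$-stable Nash equilibrium.
\end{description}

\section{Normalizing the lists}\label{sec:normal}

In this section and the next, fix $Q$, a cost table, and a coalition $C=\{w_1,\dots,w_k\}$ of women. The case of men is symmetric. A matching \emph{extends} a tuple $\bx=(x_1,\dots,x_k)$ of men if it matches each $w_i$ to $x_i$. A strategy $L\in\QC$ \emph{enforces} $\bx$ if every $L$-optimal matching extends $\bx$.

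\begin{theorem}\label{thm:main}
Given $Q$, a cost table, a coalition $C$ of $k$ persons of the same side, and a tuple $\bx$, one can find a strategy in $\QC$ that enforces $\bx$, or determine that none exists. The running time is $n^{O(k^3)}$ times a polynomial in the size of the table.
\end{theorem}

This section reduces the lists to a normal form, and Section~\ref{sec:algorithm} searches over that form. A man is \emph{active} for a woman $w$ in $\mu$ if he weakly prefers $w$ to his partner. Let $A_w(\mu)$ be the set of these men, and write $A_i$ for $A_{w_i}$. Since the men's lists are fixed, neither these sets nor the order $\le$ depends on $L\in\QC$. We shall use two observations repeatedly.
\begin{itemize}
\item $\mu$ is $L$-stable if and only if, for every $w$, the first man of $A_w(\mu)$ in $L(w)$ is $\mu[w]$.
\item If $\mu\le\nu$, then $A_w(\mu)\subseteq A_w(\nu)$ for every $w$.
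\end{itemize}

\begin{lemma}\label{lem:top}
If $L$ enforces $\bx$, so does the strategy $L'$ obtained by moving $x_i$ to the front of $L(w_i)$ for every $i$.
\end{lemma}

\begin{proof}
Let $\mu$ be $L$-optimal. It extends $\bx$ and is $L'$-stable. Let $\nu$ be an $L'$-stable matching that does not extend $\bx$, and put $\lambda=\mu\wedge\nu$. Then $\lambda$ is $L'$-stable and $\lambda[w_i]=\nu[w_i]$ for every $i$.

The lists $L(w_i)$ and $L'(w_i)$ order $A_i(\mu)$ in the same way, and $A_i(\lambda)\subseteq A_i(\mu)$. Hence $\lambda$ is $L$-stable, and so $c_L(\lambda)>c_L(\mu)$.

Now pass from $L$ to $L'$. If $\lambda[w_i]=x_i$, the cost of $w_i$ changes equally in $\lambda$ and in $\mu$. Otherwise $\lambda[w_i]$ comes after $x_i$ in $L(w_i)$, so his rank is unchanged, while the rank of $x_i$ does not increase. Thus $c_{L'}(\lambda)>c_{L'}(\mu)$. By \eqref{eq:modular}, $c_{L'}(\mu\vee\nu)<c_{L'}(\nu)$, so $\nu$ is not $L'$-optimal.
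\end{proof}

For a tuple $\by$, let $Q^{\by}$ be obtained from $Q$ by moving each $y_i$ to the front of $Q(w_i)$. The $Q^{\by}$-stable matchings that extend $\by$ are closed under $\wedge$. If there are any, let $\mu_{\by}$ be the least. It can be computed by minimizing the sum of the men's ranks, with a large negative weight added on each pair $(y_i,w_i)$.

\begin{lemma}\label{lem:least}
Let $L\in\QC$. If an $L$-stable matching $\nu$ extends $\by$, then $\mu_{\by}$ exists, is $L$-stable, and satisfies $\mu_{\by}\le\nu$.
\end{lemma}

\begin{proof}
The matching $\nu$ is $Q^{\by}$-stable, so $\mu_{\by}$ exists and $\mu_{\by}\le\nu$. Since $A_i(\mu_{\by})\subseteq A_i(\nu)$, the first man of $A_i(\mu_{\by})$ in $L(w_i)$ is $y_i$. All other women have the same lists in $L$ and $Q^{\by}$.
\end{proof}

\begin{lemma}\label{lem:second}
Let $\nu<\mu$ be $L$-stable. There is a matching $\mu'<\mu$ that gives each woman $w$ the first or the second man of $A_w(\mu)$ in $L(w)$. Moreover, $\mu'$ is stable for every strategy in $\QC$ in which these first and second men are the same as in $L$.
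\end{lemma}

\begin{proof}
Let $D$ be the set of women whose partners in $\mu$ and $\nu$ differ. For $w\in D$ we have $\nu[w]\in A_w(\mu)\setminus\{\mu[w]\}$. So $A_w(\mu)$ has a second man $\sigma(w)$, whom $w$ weakly prefers to $\nu[w]$. As $\nu$ is stable, $\sigma(w)$ weakly prefers his partner in $\nu$ to $w$. He strictly prefers $w$ to his partner in $\mu$. His two partners therefore differ, and $\mu[\sigma(w)]\in D$.

The map $w\mapsto\mu[\sigma(w)]$ thus has a cycle in $D$. Obtain $\mu'$ from $\mu$ by giving $\sigma(w)$ to each $w$ on this cycle. The men who move become strictly better off, so $\mu'<\mu$. No set of active men grows, and for $w$ on the cycle $\mu[w]$ ceases to be active. Hence each woman holds the first of her active men in $\mu'$.
\end{proof}

A \emph{mark} is a pair $(s,S)$ with $s\in S\subseteq M$. It \emph{occurs} in a list if $S$ consists of $s$ and all the men after him. In that case $s$ has rank $n-|S|+1$. Order the marks partially by
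\[
(s,S)<(s',S')\quad\Longleftrightarrow\quad S\subseteq S'\setminus\{s'\}.
\]
The marks that occur in a list form a chain, in which better men have higher marks. A list \emph{follows} a chain $\pi$ if all marks of $\pi$ occur in it, and the men strictly between any two consecutive marks of $\pi$ are in index order. Every chain is followed by some list.

Let $\N_i$ be the set of marks $(s,S)$ such that $S=M$ or $S=A_i(\mu_{\by})\setminus\{y_i\}$ for some $\by$. This set does not depend on the coalition's lists, and $|\N_i|\le n(n^k+1)$. Call $L\in\QC$ \emph{normal} if the following hold for every $i$.
\begin{enumerate}[label=(\alph*)]
\item The marks in $L(w_i)$ of the $L$-stable partners of $w_i$ belong to $\N_i$, and $L(w_i)$ follows the chain that they form.
\item The men after her worst $L$-stable partner are in index order, except possibly for the first of them.
\end{enumerate}

\begin{lemma}\label{lem:normal}
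If $\bx$ can be enforced, then it is enforced by a normal strategy in which each $w_i$ ranks $x_i$ first.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:top}, some strategy enforces $\bx$ with every $x_i$ first. Among these, choose $L$ with the fewest stable matchings. We show how to rewrite one list $L(w_i)$ so that it satisfies (a) and (b), while $x_i$ stays first, $\bx$ is still enforced, and the set of stable matchings is unchanged. Doing this for $i=1,\dots,k$ proves the lemma.

Let $x_i=s_0,s_1,\dots,s_t$ be the $L$-stable partners of $w_i$, from best to worst. Let $\nu_j$ be the least $L$-stable matching that gives her $s_j$. Taking meets shows that $\nu_t<\dots<\nu_0$, and $\nu_t$ is the least of all $L$-stable matchings. By Lemma~\ref{lem:least}, each $\nu_j$ is of the form $\mu_{\by}$. Define
\[
S_0=M,\qquad S_{j+1}=A_i(\nu_j)\setminus\{s_j\}\quad(0\le j<t).
\]
We have $A_i(\nu_{j+1})\subseteq A_i(\nu_j)$, and $s_j\notin A_i(\nu_{j+1})$ by stability. Hence $A_i(\nu_j)\subseteq S_j$ for every $j$, and $(s_t,S_t)<\dots<(s_0,S_0)$ is a chain in $\N_i$.

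We claim that $s_j$ is the first man of $S_j$ in $L(w_i)$. This is clear for $s_0$. For $j<t$, Lemma~\ref{lem:second} gives an $L$-stable matching below $\nu_j$. By the choice of $\nu_j$, it does not give $s_j$ to $w_i$, so it gives her the first man of $S_{j+1}$. This man is therefore a stable partner. He is worse than $s_j$ and no worse than $s_{j+1}$, so he is $s_{j+1}$.

Let $L'(w_i)$ follow the chain above. After $s_t$, it lists the second man of $A_i(\nu_t)$ in $L(w_i)$, if there is one, and then the rest of $S_t$ in index order. The other lists of $L'$ are those of $L$. Each $\nu_j$ is $L'$-stable, since $A_i(\nu_j)\subseteq S_j$. Moreover, $\nu_t$ is the least $L'$-stable matching. Otherwise Lemma~\ref{lem:second}, applied to $L'$, would give an $L$-stable matching below $\nu_t$.

Let $\nu$ be any $L'$-stable matching. Since $\nu\ge\nu_t$, the man $\nu[w_i]$ does not come after $s_t$ in $L'(w_i)$. Suppose that he lies strictly between $s_j$ and $s_{j+1}$. Then he is her partner in $\nu\wedge\nu_j$, so he belongs to $A_i(\nu_j)=\{s_j\}\cup S_{j+1}$, a contradiction. Hence $\nu[w_i]=s_j$ for some $j$, and $A_i(\nu)\subseteq S_j$. By the claim, $\nu$ is $L$-stable and
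\[
r_L(w_i,s_j)\le n-|S_j|+1=r_{L'}(w_i,s_j).
\]
Thus $c_{L'}(\nu)\ge c_L(\nu)$. An $L$-optimal matching stays stable under $L'$ and keeps its cost. It follows that $L'$ enforces $\bx$. By the choice of $L$, the two strategies have the same stable matchings.
\end{proof}

\section{Algorithm for coalitions of one side}\label{sec:algorithm}

It remains to choose a chain in each $\N_i$. A \emph{cell} is a tuple $p=(p_1,\dots,p_k)$ of marks $p_i=(s_i,S_i)$. Cells are ordered coordinatewise. We say that $p$ occurs in $L$ if each $p_i$ occurs in $L(w_i)$. For such an $L\in\QC$, let $g(p)$ be the minimum cost of an $L$-stable matching that extends $(s_1,\dots,s_k)$, or $\infty$ if there is none. Call $p$ \emph{finite} if $g(p)<\infty$.

The value $g(p)$ does not depend on the choice of $L$. Indeed, the stability condition at $w_i$ is just $A_i(\mu)\subseteq S_i$, and $S_i$ determines the rank of $s_i$. So $g(p)$ is found by one computation of a minimum weight stable matching. If $p$ and $q$ occur in the same strategy, applying \eqref{eq:modular} to matchings that attain $g(p)$ and $g(q)$ gives
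\begin{equation}\label{eq:sub}
g(p\wedge q)+g(p\vee q)\le g(p)+g(q).
\end{equation}
In particular, if $p$ and $q$ are finite, so are $p\wedge q$ and $p\vee q$.

A \emph{grid} from $\alpha$ to $\beta$ is a product $\Gamma=\pi_1\times\dots\times\pi_k$, where $\pi_i$ is a chain in $\N_i$ with least element $\alpha_i$ and greatest element $\beta_i$. Take any $L\in\QC$ whose lists follow these chains, and let $\Gamma^+$ be the set of all cells $p$ that occur in $L$ and satisfy $\alpha\le p\le\beta$. This set depends only on $\Gamma$. The grid is \emph{exact} if $\alpha$ and $\beta$ are finite and, for every $i$,
\[
\{p_i : p\in\Gamma^+ \text{ is finite}\}=\pi_i .
\]
Thus an exact grid contains every finite cell of $\Gamma^+$, and has no unused mark.

\begin{lemma}\label{lem:paste}
\begin{enumerate}[label=(\alph*)]
\item If $z\le z'$ are finite cells of an exact grid, then its cells between $z$ and $z'$ form an exact grid.
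\item Joining the chains of an exact grid from $\alpha$ to $z$ with those of an exact grid from $z$ to $\beta$ gives an exact grid.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we need only check that no mark becomes unused. A mark of $\pi_i$ between $z_i$ and $z'_i$ is the $i$th coordinate of a finite cell $p$. It is then also the $i$th coordinate of $(p\vee z)\wedge z'$, which is finite and lies between $z$ and $z'$.

For (b), let $\Gamma_1$ and $\Gamma_2$ be the two grids, and $\Gamma$ the result. Every mark of $\Gamma$ is already used in $\Gamma_1$ or $\Gamma_2$. If $p\in\Gamma^+$ is finite, then so are $p\wedge z\in\Gamma_1^+$ and $p\vee z\in\Gamma_2^+$. Each $p_i$ is a coordinate of one of these two cells, so it belongs to the $i$th chain of $\Gamma$.
\end{proof}

Put $\N=\N_1\times\dots\times\N_k$. Let $\alpha\le\beta$ be finite cells of $\N$, and let $0\le j\le k$. Let $F$ be the sum of $g$ and integer-valued functions of single coordinates. Then $F$ also satisfies \eqref{eq:sub}. A \emph{solution} of $(j,\alpha,\beta,F)$ is an exact grid from $\alpha$ to $\beta$ such that $\pi_l=\{\alpha_l,\beta_l\}$ for all $l\le j$, and $F\ge0$ on all its cells.

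The condition $F\ge0$ involves every combination of marks, so it cannot simply be checked piece by piece. Algorithm~\ref{alg:search} instead guesses a minimizer of $F$ for each mark of one chain, and checks minimality only between consecutive guesses. We show that this is enough.

\begin{algorithm}[ht]
\KwOut{A solution of $(j,\alpha,\beta,F)$, or ``fail''.}
\If{$j=k$}{
\Return the grid $\prod_l\{\alpha_l,\beta_l\}$ if it is exact and $F\ge0$ on it, else ``fail''\;
}
Let $i=j+1$\;
Let $Z$ be the set of finite cells $z\in\N$ with $\alpha\le z\le\beta$, $F(z)\ge0$, and $z_l\in\{\alpha_l,\beta_l\}$ for all $l\le j$\;
Create a digraph with vertex set $Z\cup\{\mathit{source},\mathit{sink}\}$\;
\ForEach{$z\in Z$}{
\lIf{$z_i=\alpha_i$ and $\Search(i,\alpha,z,F-F(z))$ succeeds}{add $\mathit{source}\to z$}
\lIf{$z_i=\beta_i$ and $\Search(i,z,\beta,F-F(z))$ succeeds}{add $z\to\mathit{sink}$}
}
\ForEach{$z,z'\in Z$ with $z\le z'$ and $z_i<z'_i$}{
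Let $\phi(p)=F(z)$ if $p_i=z_i$, and $\phi(p)=F(z')$ otherwise\;
\lIf{$\Search(i,z,z',F-\phi)$ succeeds}{add $z\to z'$}
}
\lIf{there is no path from source to sink}{\Return ``fail''}
\Return the grid obtained by joining the grids found for the arcs of one such path\;
\caption{$\Search(j,\alpha,\beta,F)$}
\label{alg:search}
\end{algorithm}

\begin{lemma}\label{lem:search}
Algorithm~\ref{alg:search} returns a solution if one exists, and fails otherwise.
\end{lemma}

\begin{proof}
We use downward induction on $j$. The case $j=k$ is immediate. Let $j<k$ and $i=j+1$. A \emph{slice} of a grid is the set of its cells with a given $i$th coordinate.

Suppose first that the algorithm finds a path $\mathit{source},z^1,\dots,z^r,\mathit{sink}$. The returned grid $\Gamma$ is exact by Lemma~\ref{lem:paste}(b), and its first $j$ chains are as required. Its $i$th chain is $z^1_i<\dots<z^r_i$. Since $F(z^t)\ge0$, it suffices to show that $F(p)\ge F(z^t)$ for every finite cell $p$ in the slice of $z^t$.

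For $p\le z^t$, use induction on $t$. If $t=1$, then $p$ lies in the grid of the first arc, which gives the inequality. If $t>1$, then $p\wedge z^{t-1}$ lies below $z^{t-1}$ in its slice. The cell $p\vee z^{t-1}$ lies in the slice of $z^t$ and in the grid of the arc $z^{t-1}\to z^t$. Hence
\[
F(p)+F(z^{t-1})\ \ge\ F(p\wedge z^{t-1})+F(p\vee z^{t-1})\ \ge\ F(z^{t-1})+F(z^t).
\]
For $p\ge z^t$ the argument is symmetric, starting from $t=r$ and the last arc. For an arbitrary $p$ in the slice, the two cases give
\[
F(p)+F(z^t)\ \ge\ F(p\wedge z^t)+F(p\vee z^t)\ \ge\ 2F(z^t).
\]
Thus $\Gamma$ is a solution.

Conversely, let $\Gamma$ be a solution, and number its slices $1,\dots,r$ upwards. By exactness, each slice contains a finite cell. By \eqref{eq:sub}, the minimizers of $F$ in slice $t$ are closed under $\wedge$. Let $z^t$ be the least of them, so that $z^t\in Z$.

The cells $z^t\wedge z^{t+1}$ and $z^t\vee z^{t+1}$ lie in slices $t$ and $t+1$. By \eqref{eq:sub}, both minimize $F$ in their slices. The choice of $z^t$ now gives $z^t\le z^{t+1}$. By Lemma~\ref{lem:paste}(a), the parts of $\Gamma$ between consecutive members of $\alpha,z^1,\dots,z^r,\beta$ are exact. Their first $i$ chains consist only of endpoints, and each $z^t$ minimizes $F$ in its slice. So these parts solve the corresponding recursive calls, and the digraph has a path from source to sink.
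\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\beta_i=(x_i,M)$ for every $i$. If $g(\beta)=\infty$, then $\bx$ cannot be enforced, by Lemma~\ref{lem:top}. Otherwise, for a cell $p$ with $p_i=(s_i,S_i)$, put
\[
F(p)=kn\bigl(g(p)-g(\beta)\bigr)-\sum_{i=1}^k\bigl(n-|S_i|\bigr).
\]
Then $F(\beta)=0$. For $p<\beta$ the sum lies strictly between $0$ and $kn$. Since costs are integers, $F(p)\ge0$ then holds if and only if $g(p)>g(\beta)$.

Try every $\alpha\in\N$ with $\alpha\le\beta$, say $\alpha_i=(s_i,S_i)$, and every choice of \emph{tails}. A tail for $w_i$ lists $s_i$, then any one other man of $S_i$ if there is one, and then the rest of $S_i$ in index order. Run GS-M with any lists for $C$ that end in these tails. Discard the choice unless every $w_i$ gets $s_i$.

If the choice is kept, all proposals to $w_i$ came from $S_i$. The run is therefore the same for all lists that end in these tails, and $\alpha$ is finite. Call $\Search(0,\alpha,\beta,F)$. If it returns a grid $\Gamma$, output the strategy $L$ whose lists follow the chains of $\Gamma$ and end in the chosen tails. If no choice succeeds, answer that $\bx$ cannot be enforced.

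An output $L$ enforces $\bx$. Indeed, $s_i$ is the worst $L$-stable partner of $w_i$. So in any $L$-stable matching the marks of the coalition's partners form a finite cell $p\in\Gamma^+$. By exactness $p\in\Gamma$, and hence $p=\beta$ or $g(p)>g(\beta)$.

Conversely, if $\bx$ can be enforced, take the normal strategy of Lemma~\ref{lem:normal}. The marks of the stable partners form an exact grid ending at $\beta$, on which $F\ge0$. Its least cell and the tails of the lists are among the choices kept. By Lemma~\ref{lem:search}, the corresponding call succeeds.

Finally, $|\N|=n^{O(k^2)}$, and there are at most $n^k$ choices of tails for each $\alpha$. Each call makes $O(|\N|^2)$ recursive calls, and the depth is $k$. At depth $k$, exactness is tested by evaluating $g$ on the at most $n^k$ cells of $\Gamma^+$. The finite values of $F$ gain at most one bit per level. This gives the stated running time.
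\end{proof}

\begin{corollary}\label{cor:nash}
For every additive mechanism, all tuples of partners attainable by a given coalition of $k$ persons of the same side can be listed in time $n^{O(k^3)}$. Hence Problem~1 is solvable in polynomial time for such coalitions when $k$ is fixed, and Nash equilibria can be recognized in polynomial time.
\end{corollary}

\begin{proof}
Optimal matchings are unique, so a tuple is attainable exactly when it can be enforced. Apply Theorem~\ref{thm:main} to each of the at most $n^k$ tuples, and compare the attainable ones with $f(Q)$ according to $P$.
\end{proof}

\section{Hardness of $P$-Stable Nash Equilibrium}\label{sec:stable}

\begin{theorem}\label{thm:stable}
Let $f$ be any rank-efficient mechanism.
\begin{enumerate}[label=(\alph*)]
\item It is NP-hard to decide whether a given woman has a $P$-stable manipulation strategy at $Q=P$.
\item Problem~2 is coNP-hard, even if $P$ and $Q$ differ in only one woman's list.
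\end{enumerate}
\end{theorem}

If $f$ runs in polynomial time, a manipulation strategy is a certificate, so these problems are NP-complete and coNP-complete respectively.

We first fix conventions for all three reductions. A \emph{dummy couple} is a man and a woman who rank each other first. They are together in every stable matching. Other lists are specified by their \emph{core}. An entry $b\at{r}$ puts $b$ at rank $r$, and an entry without a rank takes the next position. Gaps are filled with dummies, who do not count as part of the core. Everyone else comes after the last entry of the core.

A \emph{switch} $s$ consists of men $a_s,b_s$ and women $u_s,v_s$. It is \emph{off} if $(a_s,u_s)$ and $(b_s,v_s)$ are matched, and \emph{on} if $(a_s,v_s)$ and $(b_s,u_s)$ are. The \emph{main switch} has men $x,y$ and women $w,w'$. It is off with $(y,w),(x,w')$ and on with $(y,w'),(x,w)$. In a \emph{product matching}, the dummy couples are together and every switch is on or off. Let $\mu^0$ have every switch off, and let $\mu^1$ have only the main switch on.

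Suppose that everyone other than the dummies belongs to a switch. Given a matching that keeps the dummy couples together, draw an arc $s\to s'$ for each man of a switch $s$ who is matched to a woman of another switch $s'$. In-degrees equal out-degrees, so every arc lies on a directed cycle. If there is no arc, the matching is a product matching.

We reduce from \textsc{Vertex Cover}, with graph $G=(V,E)$, $V=\{1,\dots,N\}$, $E\neq\emptyset$, and bound $K\le N$. Taking two disjoint copies of the graph and doubling the bound, we may assume that $G$ consists of two such copies and that a cover of size at most $K+1$ implies one of size at most $K$.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Let $q=|E|+5$. Take the main switch, a switch for each vertex $i$, a switch for each edge $e=\{i,j\}$, and $q+K+2$ dummy couples. The true lists have the following cores.
\[
\begin{array}{rl@{\qquad}rl}
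x: & w',\ w & w': & y,\ x\\[2pt]
a_i: & u_i,\ w,\ v_i\at{q+1} & u_i: & b_i,\ a_i\at{q}\\
b_i: & v_i,\ u_i\at{q} & v_i: & a_i,\ (a_e:e\ni i),\ b_i\at{q}\\[2pt]
a_e: & u_e,\ v_i,\ v_j,\ w,\ v_e\at{q} & u_e: & b_e,\ a_e\at{q+1}\\
b_e: & v_e,\ u_e\at{q-1} & v_e: & a_e,\ b_e\at{q+1}
\end{array}
\]
Man $y$ lists $K+1$ dummies, then $w$, then all other women, with $w'$ last. The true list of $w$ starts with $K+2$ dummies, all the men $a_e$, then $x$, and then $y$.

\begin{claim}\label{claim:product}
Let $w$ state any list, and let everyone else be truthful. The stable matchings are exactly the product matchings with the following two properties.
\begin{enumerate}[label=(\roman*)]
\item If an edge is on, then both its endpoints are on.
\item The partner of $w$ is first in her list among her active men. These are $y$, the men $a_i$ and $a_e$ whose switches are on, and $x$ if the main switch is on.
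\end{enumerate}
\end{claim}

\begin{proof}
In $\mu^0$ every man of a switch has his first choice apart from dummies, so $\mu^0$ is the least stable matching. Hence in every stable matching, each woman of a switch other than $w$ is matched within her core. No core outside the main switch contains $x$ or $y$. So no arc leaves the main switch, and therefore none enters it. Any other arc would go from an edge to a vertex, and would lie on no cycle. Thus the matching is a product matching. By inspection of the women's cores, a pair blocking a product matching either contains $w$ or is $(a_e,v_i)$ with $e$ on and $i\in e$ off.
\end{proof}

Write $r(x)$ and $r(y)$ for the ranks in the stated list of $w$. Turning a switch on changes the multiset of ranks of its four members as follows.
\[
\begin{array}{rccl}
\text{vertex:} & \{1,1,q,q\} & \longrightarrow & \{1,1,q,q+1\},\\
\text{edge:} & \{1,1,q+1,q+1\} & \longrightarrow & \{1,1,q-1,q\},\\
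\text{main:} & \{1,2,K+2,r(y)\} & \longrightarrow & \{1,2,r(x),n\}.
\end{array}
\]
This gives three comparisons.
\begin{enumerate}[label=(D\arabic*)]
\item Turning a vertex off gives a dominating matching.
\item Turning an edge on, together with those of its endpoints that are off, gives a dominating matching. Even if both were off, the net effect is to replace one $q$ by $q-1$.
\item If $r(x)\ge K+3$, then $\mu^0$ dominates $\mu^1$. If $r(x)\le K+1$ and $r(y)=n$, then $\mu^1$ dominates $\mu^0$.
\end{enumerate}
By Claim~\ref{claim:product}, every $P$-stable matching has all edges off. By (D1) and (D3), $f(P)=\mu^0$, which gives $y$ to $w$.

\begin{claim}\label{claim:cover}
When everyone else is truthful, $w$ has a list whose outcome is $P$-stable and gives her $x$ if and only if $G$ has a vertex cover of size at most $K$.
\end{claim}

\begin{proof}
Given such a cover, let her list the men $a_i$ of the cover, then $x$, then the others, with $y$ last. By Claim~\ref{claim:product}, the only stable matching with the main switch off is $\mu^0$. If the main switch is on, the vertices of the cover are off, and hence so are all edges. By (D1) and (D3), $\mu^1$ dominates every other stable matching. So it is the outcome, and it is $P$-stable.

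Conversely, suppose that the outcome $\mu$ is $P$-stable and gives her $x$. Its main switch is on and its edges are off. By Claim~\ref{claim:product}, $\mu^1$ is also stable for the stated lists, so $\mu=\mu^1$ by (D1). As $\mu^0$ is stable, (D3) shows that at most $K+1$ men precede $x$. For each edge $e=\{i,j\}$, one of $a_i,a_j,a_e$ precedes $x$. Otherwise turning $e,i,j$ on would give a stable matching that dominates $\mu$. Choosing $i$ for each $a_i$ before $x$, and one endpoint for each $a_e$ before $x$, gives a cover of size at most $K+1$. Hence there is one of size at most $K$.
\end{proof}

The only $P$-stable partners of $w$ are $x$ and $y$, so Claim~\ref{claim:cover} proves (a).

For (b), let $Q$ differ from $P$ only in that $Q(w)$ starts with $y,x$. Since $y$ is always active, $f(Q)[w]=y$. By Claim~\ref{claim:cover}, $w$ has a $P$-stable manipulation strategy at $Q$ if and only if the cover exists. It remains to show that no other person $d$ has one.

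A dummy already has his or her first choice, so let $d\neq w$ belong to a switch. Suppose that a deviation by $d$ has a $P$-stable outcome $\mu$. Then $\mu$ is a product matching with all edges off. Since $G$ consists of two copies, there is an edge $e=\{i,j\}$ such that $d$ is in none of the switches $e,i,j$. Let $\mu'$ agree with $\mu$ except that these three switches are on.

A pair that blocks $\mu'$ under the stated lists must contain someone who became worse off, that is, a man of these switches. The women he prefers to his partner are dummies, women of these switches, and possibly $w$. The first two kinds have their first choices, and $w$ prefers both $x$ and $y$ to him. So $\mu'$ is stable. By (D2) it dominates $\mu$, which contradicts rank-efficiency.
\end{proof}

\section{Hardness for other coalitions}

In this section $f$ is the egalitarian mechanism with any tie-breaking, and the cost of a matching is its rank sum. Lemma~\ref{lem:top} used the fact that all manipulators are on one side. A woman who cooperates with a man may instead need to rank other men above her target, in order to exclude matchings that are bad for him.

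\begin{theorem}\label{thm:pair}
For the egalitarian mechanism with any tie-breaking, Problem~1 is NP-hard for a coalition of one man and one woman, even if $Q=P$.
\end{theorem}

\begin{proof}
Take $G$ and $K$ as in Section~\ref{sec:stable}. Let $d_i$ be the degree of $i$, so that $d_i<|E|$. Put
\[
h=10(N+|E|),\quad R=K+2|E|,\quad t_i=K+2(|E|-d_i),\quad \gamma_i=R+i+1-t_i\ge2 .
\]
Take the main switch, a switch for each vertex and each edge, and a \emph{pivot} switch $*$, whose man $a_*$ we call $m$. Add dummy couples until $n=2h$; this is enough to fill all gaps. The coalition is $\{w,m\}$. The true cores are as follows, where $e=\{i,j\}$.
\[
\begin{array}{rl@{\qquad}rl}
y: & w,\ w'\at{h+2} & w: & x,\ y\\
x: & w',\ w\at{h+2},\ (u_i\at{h+2+R+i}:i\in V) & w': & y,\ x\\[2pt]
m: & u_*,\ v_* & u_*: & b_*,\ m\at{h}\\
b_*: & v_*,\ u_* & v_*: & m,\ (a_e:e\in E),\ b_*\at{h}\\[2pt]
a_i: & u_i,\ w,\ v_i & u_i: & b_i,\ x,\ a_i\at{\gamma_i+2}\\
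b_i: & v_i,\ u_i\at{\gamma_i+d_i+1} & v_i: & a_i,\ (a_e:e\ni i),\ b_i\\[2pt]
a_e: & u_e,\ v_i,\ v_j,\ v_*,\ v_e & u_e: & b_e,\ a_e\\
b_e: & v_e,\ u_e & v_e: & a_e,\ b_e\at{7}
\end{array}
\]
A \emph{detour at $i$} is a matching that contains $(y,w')$, $(x,u_i)$, $(a_i,w)$, $(b_i,v_i)$ and the dummy couples, and in which every other switch is on or off.

Let $w$ and $m$ state arbitrary lists, with ranks $r_w$ and $r_m$. By inspection of the women's cores, a product matching or a detour is stable if and only if the following hold.
\begin{enumerate}[label=(S\arabic*)]
\item If an edge is on, then its endpoints and the pivot are on. (In a detour at $i$, the vertex $i$ does not count as on.)
\item In a detour at $i$, all vertices $j<i$ are on.
\item If the pivot is off, then $m$ lists $u_*$ before $v_*$.
\item No blocking pair contains $w$.
\end{enumerate}
Adding up ranks gives the following changes in cost. The last line is relative to having the main switch on and $i$ off.
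\[
\begin{array}{ll}
\text{main switch on:} & n+1+r_w(x)-r_w(y)\ \ge\ 2,\\
\text{pivot on:} & 3-n+r_m(v_*)-r_m(u_*),\\
\text{vertex on:} & 2+(\gamma_i+d_i)-(\gamma_i+1)-(d_i+1)=0,\\
\text{edge on:} & 4+1-1-6=-2,\\
\text{detour at $i$:} & t_i-\Delta_i,\quad\text{where }\Delta_i=r_w(x)-r_w(a_i).
\end{array}
\]

Under $P$, the least stable matching is $\mu^0$, so the women of all switches are matched within their cores. Arcs can only go from the main switch or an edge to a vertex or the pivot. So all stable matchings are product matchings. Turning the main switch off, or the pivot on, preserves stability and lowers the cost. Hence $f(P)$ contains $(y,w)$ and $(m,v_*)$. A manipulation strategy is thus a pair of lists whose outcome contains $(x,w)$ and $(m,u_*)$.

Suppose that $U$ is a cover with $|U|\le K$. Let $w$ list the men $a_i$ with $i\in U$, then $x$, then $m$, then the others. Let $m$ list $w$ first, $u_*$ second and $v_*$ last. Turning the pivot on now costs $1$. In GS-M, $m$ displaces $y$ from $w$, then $y$ displaces $x$ from $w'$, then $x$ displaces $m$, who goes to $u_*$. So the least stable matching is $\mu^1$.

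In any stable matching, therefore, $w$ has $x$ or some $a_i$ with $i\in U$, and the other women of the switches are matched within their cores. The only possible cycle of arcs joins the main switch and one vertex of $U$. There are two cases.
\begin{itemize}
\item In a product matching, the main switch is on. The vertices of $U$ are off by (S4), so all edges are off. The cost is that of $\mu^1$ if the pivot is off, and one more if it is on.
\item In a detour at $i\in U$, we have $\Delta_i\le K$. By (S1), the pivot and the edges contribute at least $1-2(|E|-d_i)$. So the cost exceeds that of $\mu^1$ by at least $t_i-K+1-2(|E|-d_i)=1$.
\end{itemize}
Thus every optimal matching contains $(x,w)$ and $(m,u_*)$.

Conversely, suppose that for some lists an optimal matching $\mu$ contains these two pairs. Each woman of a switch, other than $w$ and $u_*$, is the first choice of the truthful man who ends her core. By stability she is matched within her core. Arcs can then only go from an edge to a vertex or the pivot, so $\mu$ is a product matching. Its pivot is off, hence so are its edges, and it has the same cost as $\mu^1$.

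The matching $\mu^0$ is cheaper, so it is unstable. It satisfies (S1) and (S2), and it satisfies (S3) because $\mu$ does. So it is blocked by $w$ and some man, who can only be $m$. Thus $m$ lists $w$ before $u_*$. It follows that $r_m(u_*)\ge2$, so turning the pivot on costs at most $1$. Also, as $\mu$ is stable, $w$ lists both $m$ and $y$ after $x$.

Let $U$ be the set of vertices $i$ such that $w$ lists $a_i$ before $x$. If an edge had no endpoint in $U$, then turning it on in $\mu^1$, with its endpoints and the pivot, would give a stable matching cheaper than $\mu$. So $U$ is a cover.

Let $i\in U$ be such that $a_i$ comes earliest in her list. Then $\Delta_i\ge|U|$. Take the detour at $i$ in which all other vertices, the pivot, and exactly the edges avoiding $i$ are on. It satisfies (S1)--(S3). The only men who can prefer $w$ to their partners are $x$, $y$, $m$ and the $a_j$ with $j\neq i$. She lists them all after $a_i$, so the detour is stable. By the optimality of $\mu$,
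\[
0\ \le\ t_i-\Delta_i+1-2(|E|-d_i)\ =\ K+1-\Delta_i .
\]
Hence $|U|\le K+1$, and $G$ has a cover of size at most $K$.
\end{proof}

Finally, we show that the exponent in Theorem~\ref{thm:main} must grow with $k$, unless $\mathrm{FPT}=\mathrm{W}[1]$.

\begin{theorem}\label{thm:many}
For the egalitarian mechanism with any tie-breaking, Problem~1 for a coalition of $k$ women, with $k$ part of the input, is NP-hard and is W[1]-hard in $k$, even if $Q=P$.
\end{theorem}

\begin{proof}
We reduce from \textsc{Multicoloured Clique}, which is NP-hard and W[1]-hard in $k$ \cite{FHRV09}. We are given a graph with vertices $(i,s)$, where $1\le i\le k$ and $1\le s\le N$. We seek a clique with one vertex from each class $i$.

For each class $i$, take women $w_i,o_{i,1},\dots,o_{i,N}$ and men $x_i,z_{i,1},\dots,z_{i,N}$. Class indices are read modulo $k$, and $z_{i,N+1}$ is another name for $x_{i+1}$. Take a switch for each non-adjacent pair $e$ of vertices from different classes. Let $h$ be ten times the number of persons so far, and add dummy couples until $n=2h$. Put $\rho_1=h-N+1$, and $\rho_i=h-N+2$ for $i>1$. The coalition is $\{w_1,\dots,w_k\}$. The true cores are as follows, where $1\le s\le N$ and the entry $o_{i,0}$ is omitted.
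\[
\begin{array}{rl@{\quad}rl}
z_{i,s}: & w_i,\ (v_e:e\ni(i,s)),\ o_{i,s-1}\at{h},\ o_{i,s}\at{h+1} & o_{i,s}: & z_{i,s},\ z_{i,s+1}\\
x_i: & o_{i-1,N},\ w_i\at{\rho_i} & w_i: & x_i,\ z_{i,1},\dots,z_{i,N}\\[2pt]
a_e: & u_e,\ v_e & u_e: & b_e,\ a_e\\
b_e: & v_e,\ u_e\at{6} & v_e: & a_e,\ (z_{i,s}:(i,s)\in e),\ b_e
\end{array}
\]

Let the coalition state any lists. Say that $w_i$ \emph{selects} $(i,j_i)$ if she lists $z_{i,j_i}$ first among $z_{i,1},\dots,z_{i,N}$. In GS-M she keeps this man and rejects the other $N-1$. The first rejected man to reach a woman $v_e$ displaces $b_e$, who displaces $a_e$, who displaces him in turn. The result $\nu$ of GS-M is therefore as follows. The man $z_{i,s}$ has $o_{i,s}$ if $s<j_i$, has $w_i$ if $s=j_i$, and has $o_{i,s-1}$ if $j_i<s\le N+1$. A switch is off exactly when both its vertices are selected. Let $\delta$ be the number of switches that are off.

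Let $\nu^*$ match each $w_i$ to $x_i$ and each $o_{i,s}$ to $z_{i,s}$, with all switches on. In both matchings, a pair formed by one of $z_{i,1},\dots,z_{i,N}$ and a woman $o_{i,s}$ costs $h+2$. Writing $r_i$ for the stated ranks of $w_i$, we get
\begin{equation}\label{eq:clique}
c(\nu^*)-c(\nu)=2\delta+\sum_{i=1}^k\bigl(h+\rho_i-2+r_i(x_i)-r_i(z_{i,j_i})\bigr)\ \ge\ 2\delta-1,
\end{equation}
because $r_i(x_i)\ge1$ and $r_i(z_{i,j_i})\le n-N+1$. Equality holds if every $w_i$ lists $x_i$ first and $z_{i,1},\dots,z_{i,N}$ in the last $N$ positions.

As $\nu$ is the least stable matching, every $o_{i,s}$ is matched within her core in any stable matching. So if $w_{i+1}$ has $x_{i+1}$, then $o_{i,s}$ has $z_{i,s}$ for $s=N,N-1,\dots,1$. If this holds for every $i$, stability forces all switches on. Hence $\nu^*$ is the only candidate for a stable matching that gives every $w_i$ the man $x_i$.

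Now suppose that every $w_i$ lists $x_i$ first. Then $\nu^*$ gives all women their first choices, so it is the greatest stable matching. Thus in any stable matching all men other than the dummies are matched within their cores, and $w_i$ has $x_i$ or $z_{i,j_i}$. By the previous paragraph, if $w_{i+1}$ has $x_{i+1}$ then $w_i$ has $x_i$. So in a stable matching other than $\nu^*$, each $w_i$ has $z_{i,j_i}$. The cores of the $o_{i,s}$ then force this matching to agree with $\nu$ outside the switches. It can only have more switches on than $\nu$, so it costs at least $c(\nu)$.

Under $P$, the difference in \eqref{eq:clique} is at least $k(n-N-1)-1>0$. So each $w_i$ gets her second choice, and a manipulation strategy must produce $\nu^*$. By \eqref{eq:clique} this requires $\delta=0$, which means that the selected vertices form a clique. Conversely, given a clique, let the women select it with lists that give equality in \eqref{eq:clique}. Then $c(\nu^*)=c(\nu)-1$, and $\nu^*$ is the only optimal matching.
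\end{proof}

\end{document}
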